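# The prior-free sceptical Bayes factor and the optimal assessment of replication success

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse-Bayes methods call a replication successful if it refutes a sceptic whom the original study failed to convince. Existing methods pick one sceptic from a parametric family of priors, and their verdict depends on that family. We solve the problem for all priors at once. There is an advocate for whom the product of the sceptic's two Bayes factors, one from each study, is the same for every prior. In complete models this advocate is unique, and exists if and only if the replication dominates the original study in Blackwell's sense through a kernel with a density. The result is a prior-free sceptical Bayes factor, available in closed form, which controls error rates under optional stopping when either effect is null. We then find the largest power that a criterion valid for all sceptics can have. We give a necessary and sufficient condition for a uniformly most powerful criterion to exist, and construct such a criterion from the new Bayes factor. The existence and optimality results are exact and do not require normality.

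## 1 Introduction

Replication studies have become routine in many sciences, but how to decide whether one has succeeded is still disputed. Requiring significance in both studies ignores the size of the effect estimates. The replication Bayes factor (Verhagen and Wagenmakers, 2014) does not require the original study to be convincing.

Reverse-Bayes methods (Good, 1950; Matthews, 2001) address both concerns by asking the replication to refute a sceptic. Held (2020) did this with tail probabilities, and Micheloud et al. (2023) calibrated his method to have exact overall type I error rate in the normal model. Pawel and Held (2022) used Bayes factors. They choose the zero-mean normal prior whose Bayes factor in the original study equals a level $\gamma$. The replication succeeds if it favours an advocate of the original finding over this sceptic by a factor of $1/\gamma$. The smallest such level is their *sceptical Bayes factor* $\mathrm{BF}_S$.

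Infinitely many priors give the same Bayes factor in the original study, however, and refuting one of them need not refute the others. Consonni and Egidi (2024) used mixtures of a point mass and a normal distribution, and reached different conclusions for some studies. The choice of a prior, which reverse-Bayes analysis was meant to avoid, has thus become the choice of a family of priors. It is also unclear how powerful these criteria are compared with the best possible one.

The aim of this paper is to remove this choice and to find the best criterion. There are two main results.

1. With a suitable advocate, the sceptical Bayes factor does not depend on the shape of the prior. We characterise the designs for which this is possible, and show that there is essentially only one way to do it (Theorems 1 and 2).
2. Among all procedures that protect every sceptic, with any sample size and any stopping rule, there is a uniformly most powerful one exactly when a simple tail condition holds. Its power function is explicit, and it can be built from the same statistic whenever that statistic exists (Theorems 3 and 4).

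Several ingredients are classical. We use the comparison of experiments of Blackwell (1953) and unbiased estimation of a density (Kolmogorov, 1950). Conditioning on a sufficient statistic to remove a parameter also underlies predictive likelihood (Hinkley, 1979). Bounding one Bayes factor over all priors goes back to Edwards et al. (1963). Our sequential constructions adapt methods for simulating events of unknown probability (Keane and O'Brien, 1994; Nacu and Peres, 2005; Łatuszyński et al., 2011). Ram and Ramdas (2026) and Ramdas (2026) study when sequential tests of power one exist. Our null hypothesis is a set of priors that may put mass on the alternative, so power one is in general impossible and the whole power function has to be determined.

Section 2 derives the prior-free sceptical Bayes factor, and Section 3 establishes its properties. Section 4 treats non-normal models, Section 5 gives an application, and Section 6 discusses limitations. Longer proofs are in the appendices.

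### Notation and assumptions

The original data $x$ have density $p_\theta(x)$ with respect to a $\sigma$-finite measure $\nu$. The parameter $\theta\in\Theta$ may have any dimension. The null hypothesis is $\theta=0$, with $p_0(x)>0$; composite nulls are treated in Section 4. Write
$$\ell(\theta)=\frac{p_\theta(x)}{p_0(x)},\qquad L=\sup_\theta\ell(\theta).$$
We assume $\inf_\theta\ell(\theta)=0$, so that the original data all but exclude some parameter values. This holds in every regular exponential family (Appendix A).

The replication data $Y$ are independent of the original data given $\theta$. Unless stated otherwise, $x$ is fixed and $\mathrm E_\theta$ and $\Pr_\theta$ refer to $Y$. The replication is *complete* if the family of distributions of $Y$ is complete, where $Y$ may first be reduced to a sufficient statistic. It is *direct* if the two studies consist of $n_o$ and $n_r$ i.i.d. observations from the same model. A Bayes factor $\mathrm{BF}_{1:2}$ is small when the data favour hypothesis 2.

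In the *normal model* the data are estimates $\hat\theta_o\sim\mathrm N(\theta,\sigma_o^2)$ and $\hat\theta_r\sim\mathrm N(\theta,\sigma_r^2)$ with known variances. We put $z_o=\hat\theta_o/\sigma_o$, $z_r=\hat\theta_r/\sigma_r$, $d=\hat\theta_r/\hat\theta_o$ and $c=\sigma_o^2/\sigma_r^2$. Then $L=\exp(z_o^2/2)$, and $c=n_r/n_o$ for a direct replication.

## 2 Reverse-Bayes assessment of replication success for all priors

We keep the two stages of Pawel and Held (2022), but admit every prior and change the advocate. Box 1 summarises the outcome.

> **Box 1: Prior-free assessment of a direct replication.**
>
> 1. **Original study.** Compute the probability (or density) $p_0(x)$ of the original result under the null hypothesis.
> 2. **Replication study.** Compute the probability (or density) $K(x\mid y)$ that $n_o$ of the replication observations give the result $x$, conditional on the sufficient statistic $y$ of the replication.
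>
> Put $U=K(x\mid y)/p_0(x)$. For every prior, one of the two Bayes factors in the reverse-Bayes procedure is at most $U^{-1/2}$.

### 2.1 Data from the original study

For a prior $\pi$ on $\Theta$, let
$$B_\pi=\int\ell(\theta)\,\pi(\mathrm d\theta),\qquad \mathrm{BF}_{0:\pi}(x)=1/B_\pi .$$
A *sceptic at level* $\gamma\in(0,1)$ is any prior with $\mathrm{BF}_{0:\pi}(x)\ge\gamma$. This includes the null hypothesis itself, the priors of Pawel and Held, and those of Consonni and Egidi. As in those papers, the sceptic does not update on the original study, and predicts the replication by
$$M_\pi(\cdot)=\int\Pr\nolimits_\theta(Y\in\cdot)\,\pi(\mathrm d\theta).$$

### 2.2 Data from the replication study

An advocate offers a competing prediction $A_\pi\ll M_\pi$. The Bayes factor $\mathrm{BF}_{\pi:A}(y)$ is the reciprocal of $\mathrm dA_\pi/\mathrm dM_\pi$ at $y$.

We say that the replication *contains* the original study if there is a jointly measurable $K(x\mid y)\ge0$, a density in $x$ for each $y$, such that
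$$\mathrm E_\theta K(x\mid Y)=p_\theta(x)\quad\text{for all }\theta\text{ and }x. \tag{1}$$
A $\nu$-null set of values $x$, not depending on $\theta$, is ignored throughout. Condition (1) says that the original study can be simulated from the replication without knowing $\theta$. This is Blackwell dominance, with the added requirement that the simulation has a density.

**Theorem 1.**

(a) *Suppose that the replication contains the original study, and put $U=K(x\mid y)/p_0(x)$. For every prior with $0<B_\pi<\infty$, the measure $A_\pi=(U/B_\pi)M_\pi$ is a probability distribution, and*
$$\mathrm{BF}_{0:\pi}(x)\cdot\mathrm{BF}_{\pi:A}(y)=\frac1{U(x,y)}. \tag{2}$$

(b) *Conversely, let the replication be complete. Suppose that for some choice of advocates and some jointly measurable $U\ge 0$, identity (2) holds for all $x$ and all such priors. Then the replication contains the original study, with $K=Up_0$. For each $x$, the function $U$ is almost surely unique.*

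(c) *Consider a direct replication in a regular exponential family, and let $x$ and $y$ be the sums of the natural statistics. If the natural statistic is discrete, $U$ exists if and only if $n_r\ge n_o$. If it has a Lebesgue density, $U$ exists if and only if $n_r>n_o$. In both cases*
$$U=\frac{\lambda_{n_r-n_o}(y-x)}{\lambda_{n_r}(y)}, \tag{3}$$
*where $\lambda_j$ is the null density of a sum of $j$ natural statistics.*

The proof is in Appendix A. To interpret the advocate, draw $\theta$ from $\pi$, draw the replication data, and simulate an original study from them using $K$. Then $A_\pi$ is the distribution of the replication data given that the simulated study reproduces $x$.

In a direct replication, the advocate therefore predicts that $n_o$ of the observations repeat the original result. The remaining observations follow the posterior predictive distribution obtained from the sceptic's own prior. The two parties share a prior and disagree only about whether the original result will recur.

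### 2.3 The prior-free sceptical Bayes factor

Take any prior with $\mathrm{BF}_{0:\pi}=\gamma$. By (2), the success condition $\mathrm{BF}_{\pi:A}\le\gamma$ is equivalent to $U\ge\gamma^{-2}$, whichever prior was taken. Such priors exist for all $\gamma>1/L$ and for no $\gamma<1/L$. The infimum of the successful levels is therefore
$$\mathrm{BF}_U=\max\{U^{-1/2},\,1/L\},$$
provided this is below one. We call it the *prior-free sceptical Bayes factor*.

In the normal model with $c>1$, condition (1) holds with $K$ the density of $\mathrm N(\hat\theta_r,\sigma_o^2-\sigma_r^2)$. Hence
$$U=\sqrt{\frac c{c-1}}\;\exp\left[\frac{z_o^2}2\left\{1-\frac c{c-1}(1-d)^2\right\}\right]. \tag{4}$$

One might ask for less than (2): only that all priors with the same Bayes factor in the original study also share a Bayes factor in the replication. The next result shows that this gives nothing essentially new, even at a single level.

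**Theorem 2.** *Fix $t\in(0,L)$. Let $F\ge0$ be a function of $y$ such that $F M_\pi$ is a probability distribution for every prior with $B_\pi=t$. Then there is a constant $w\le1$ such that*
$$\mathrm E_\theta F=1-w+w\,\ell(\theta)/t\quad\text{for all }\theta. \tag{5}$$
*If the replication is complete and contains the original study, then $F=1-w+wU/t$ almost surely. In the normal model with $c\le1$, necessarily $F=1$ almost surely.*

The proof is in Appendix B. The affine form in (5) parallels that of e-variables under moment constraints (Larsson et al., 2025). In the first case of the theorem, the only possible advocates are $(1-w)M_\pi+wA_\pi$, and ours is the extreme choice $w=1$.

## 3 Properties

### 3.1 Optimality

We now allow any criterion, whether or not it uses Bayes factors. The replication provides i.i.d. observations $Y_1,Y_2,\ldots$ with distribution $P_\theta$, and its design need not match the original one. A *procedure* may use $x$ and auxiliary randomisation, and may declare success after any finite number of observations. Its *power* $\beta(\theta)$ is the probability that it ever does so.

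For $\gamma,\alpha\in(0,1)$, call a procedure *sceptic-proof* if
$$\int\beta(\theta)\,\pi(\mathrm d\theta)\le\alpha\quad\text{for every sceptic $\pi$ at level }\gamma. \tag{6}$$
Success must then surprise everyone whom the original study failed to convince. By Markov's inequality, the criterion of Pawel and Held gives this guarantee, with $\alpha=\gamma$, to the one sceptic it considers.

If $\ell(\theta)\le1/\gamma$, the point mass at $\theta$ is itself a sceptic. The alternative hypothesis is therefore $\Theta_1=\{\theta:\ell(\theta)>1/\gamma\}$, which we assume is nonempty. A sceptic-proof procedure is *uniformly most powerful* (UMP) if no other one has greater power at any point of $\Theta_1$. Define
$$\beta^*(\theta)=\min\{1,\ \alpha\gamma\,\ell(\theta)\}.$$

We use the following regularity conditions.

- **(R1)** $\Theta$ is a connected separable metric space, and $\ell$ is continuous and positive.
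- **(R2)** The $P_\theta$ are mutually absolutely continuous distributions on a separable metric space, and are continuous in $\theta$ in total variation.
- **(R3)** If $P_{\theta_j}\to P_\theta$ weakly, then $\theta_j\to\theta$.

**Theorem 3.**

(a) *In any model, every sceptic-proof procedure has $\beta\le\beta^*$ on $\Theta_1$. If $\beta(\theta_1)=\alpha\gamma\ell(\theta_1)$ at one point $\theta_1\in\Theta_1$, then $\beta\le\beta^*$ on all of $\Theta$.*

(b) *Under (R1)–(R3), the following are equivalent.*

1. *A UMP sceptic-proof procedure exists.*
2. *There are a constant $C$ and an event $E$, determined by finitely many replication observations, with $0<\Pr_\theta(E)\le C\ell(\theta)$ for all $\theta$.*
3. *Some procedure has power exactly $\beta^*(\theta)$ at every $\theta\in\Theta$.*

The proof is in Appendix C. Condition 2 holds whenever some finite replication contains the original study: take $E=\{U>\varepsilon\}$ for small $\varepsilon$.

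It also holds for every direct replication with unimodal densities on the real line, such as the Cauchy location-scale model. If the original observations are $x_1,\ldots,x_{n_o}$, let $E$ be the event that $Y_{2i-1}\in(x_i-1,x_i)$ and $Y_{2i}\in(x_i,x_i+1)$ for all $i\le n_o$. On one of the two intervals the density is at most its value at $x_i$, so $\Pr_\theta(E)\le p_\theta(x)$.

The condition can fail when the designs differ. For a normal original study and Cauchy replication observations with location $\theta$, the probability $\Pr_\theta(E)$ decays at most polynomially, while $\ell$ has Gaussian tails.

When $U$ exists, the optimal procedure is explicit and (R1)–(R3) are not needed. Let $T_n$ be the unordered sample of the first $n$ observations or, in an exponential family, the sum of their natural statistics. Suppose that $T_{n_1}$ contains the original study, with statistic $U_{n_1}$. For $n\ge n_1$, put
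$$U_n=\mathrm E(U_{n_1}\mid T_n),\qquad a_n=\min\{1,\alpha\gamma U_n\},\qquad \bar a_n=\mathrm E(a_{n-1}\mid T_n),$$
with $\bar a_{n_1}=0$. By sufficiency these quantities do not depend on $\theta$. The statistic $U_n$ is that of Theorem 1 for a replication of size $n$.

**Theorem 4.** *At each $n\ge n_1$, if success has not yet been declared, declare it with probability $(a_n-\bar a_n)/(1-\bar a_n)$, where $0/0=1$. Then*
$$\Pr\nolimits_\theta(\text{success by time }n\mid T_n)=\min\{1,\alpha\gamma U_n\}. \tag{7}$$
*The procedure has power $\beta^*$ on all of $\Theta$, so it is sceptic-proof and UMP. It declares success no later than the first time that $U_n\ge1/(\alpha\gamma)$.*

The proof is in Appendix D. The randomisation is a one-sided version of the reverse-time martingale construction of Łatuszyński et al. (2011).

Theorem 3(a) also limits what any replication can achieve. With $\alpha=\gamma$, power $\beta>\gamma$ at any parameter value requires $\gamma\ge\sqrt{\beta/L}$. The square root in $\mathrm{BF}_U$ is thus unavoidable. For example, in the normal model 80% power at level $1/10$ requires $|z_o|\ge2.96$, however large the replication.

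### 3.2 Frequentist properties

Allow the two studies to have different parameters $\theta_o$ and $\theta_r$. Let $S$ be the event that $U_n\ge\gamma^{-2}$ for some $n\ge n_1$. It contains the event $\mathrm{BF}_U\le\gamma$ under any rule for choosing a replication sample size $n\ge n_1$.

**Corollary.** *In the setting of Theorem 4:*

1. *$\Pr(S\mid x)\le\gamma$ if $\theta_r$ is drawn from any sceptic at level $\gamma$;*
2. *$\Pr(S\mid x)\le\gamma^2$ for every $x$ if $\theta_r=0$;*
3. *$\Pr(S)\le\gamma^2$ if $\theta_o=0$, whatever the value of $\theta_r$.*

*Proof.* Theorem 4 with $\alpha=\gamma$ gives $\Pr(S\mid x)\le\gamma^2\ell(\theta_r)$. The three claims follow from $B_\pi\le1/\gamma$, from $\ell(0)=1$, and from $\int\ell(\theta_r)\,p_0(x)\,\nu(\mathrm dx)\le1$. ∎

The type I error rate is therefore controlled when either effect is null, and under continuous monitoring. The first two bounds are conditional on $x$, so they hold however the original result was selected for publication. Further direct replications with the same parameter can be pooled as they arrive. For any fixed design satisfying (1), the same bounds follow from Markov's inequality.

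### 3.3 Replication sample size

Theorems 3 and 4 put no limit on the number of observations. The next result shows that the procedure of Theorem 4 does not obtain its power by using more of them than other UMP procedures need.

**Theorem 5.**

(a) *In the setting of Theorem 1(c), a UMP procedure almost surely does not declare success with fewer than $n_o$ observations.*

(b) *Consider a direct replication in the normal model. Put $\rho^2=2\log(\alpha\gamma L)$, so that $\beta^*(\theta)=1$ exactly when $|\theta-\hat\theta_o|\le\rho\sigma_o$. Fix $c=n_r/n_o$ and $\eta\in(0,1)$, let $|\theta-\hat\theta_o|=\eta\rho\sigma_o$, and let $\rho\to\infty$.*

- *If $c>1/(1-\eta^2)$, the procedure of Theorem 4 succeeds within $n_r$ observations with probability tending to one.*
- *If $c<1/(1-\eta^2)$, this probability tends to zero uniformly over all UMP procedures.*

The proof is in Appendix E.

A smaller replication can still be assessed, though without optimality, by discounting the original study. In the normal model, fix $s\in(0,1]$ with $s<c$. Let $U^{(s)}$ be (4) with $z_o^2$ replaced by $sz_o^2$ and $c$ by $c/s$. Then $\mathrm E_\theta U^{(s)}=\ell(\theta)^s$. By Jensen's inequality its mean under any sceptic is at most $\gamma^{-s}$, so the rule $U^{(s)}\ge1/(\alpha\gamma^s)$ is sceptic-proof.

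### 3.4 Comparison with parametric sceptics

The class of all sceptics includes implausible priors, and one might suspect that they cause the limit on power. In fact the symmetric unimodal mixtures of Consonni and Egidi (2024) already impose nearly the same limit. *Predictive power* is the average of $\beta$ under $\theta\sim\mathrm N(\hat\theta_o,\sigma_o^2)$.

**Proposition 6.** *In the normal model, suppose that the prior $\mathrm N(0,(1+z_o^2)\sigma_o^2)$ has $\mathrm{BF}_{0:\pi}\le\gamma$. Require (6) only for sceptics of the form $(1-\varepsilon)\delta_0+\varepsilon\,\mathrm N(0,g\sigma_o^2)$. Then predictive power is still at most $1.3\,\alpha\gamma L/(1-\gamma)$. The procedure of Theorem 4 has predictive power at least $\min\{1,\alpha\gamma L\}/\sqrt2$.*

The proof is in Appendix F. Ignoring all other sceptics can thus raise predictive power by a factor of at most $1.9/(1-\gamma)$.

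### 3.5 Paradoxes in the assessment of replication success

Pawel and Held (2022) ask that both studies provide evidence against the null. In the normal model, (4) can be rewritten as
$$\log U=\frac12\log\frac c{c-1}+\frac{2\sqrt c\,z_oz_r-z_o^2-z_r^2}{2(c-1)}.$$
This is symmetric in $z_o$ and $z_r$. Together with (4), it gives
$$U\le\sqrt{c/(c-1)}\,\exp\{\min(z_o^2,z_r^2)/2\}.$$
Both $z$-values must therefore be large for success, unless $c$ is very close to one.

The *replication paradox* is success with estimates of opposite sign. Let $d\le0$, $|z_o|\ge1$ and $v=1/(c-1)$. Then $2\log U\le\log(1+v)-z_o^2v\le0$, so success is impossible at every level. Unlike $\mathrm{BF}_S$, the method needs no truncation of the advocate.

The *shrinkage paradox* is success with arbitrarily small $d>0$, either as $c\to\infty$ or as $|z_o|\to\infty$. By (4), $U\ge\gamma^{-2}$ is equivalent to
$$(1-d)^2\le\left(1-\frac1c\right)\left[1+\frac{\log\{c/(c-1)\}+4\log\gamma}{z_o^2}\right].$$
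As $c\to\infty$, the smallest successful $d$ tends to $1-\sqrt{1+4\log(\gamma)/z_o^2}>0$, if success remains possible. As $|z_o|\to\infty$, it tends to $1-\sqrt{1-1/c}>0$. Neither form of the paradox occurs. As with $\mathrm{BF}_S$, the bound does vanish if both limits are taken.

## 4 Extension to non-normal models

Theorems 1–4 remain true if $p_0(x)$ is a marginal likelihood for a composite null hypothesis $\Theta_0$, or if it is replaced by $\sup_{\theta\in\Theta_0}p_\theta(x)$. With the second choice, the proof of the Corollary gives its error bounds at every point of $\Theta_0$.

### 4.1 Standardised mean difference

For a one-sample or paired $t$-test, the statistic $t_n$ is equivalent to $R_n=t_n/\sqrt{n-1+t_n^2}$. Let $x$ be the original value of this statistic, and let $n_r>n_o\ge2$. The replication then contains the original study, with
$$U=\frac{\text{null density of }R_{n_r}\text{ given }R_{n_o}=x}{\text{null density of }R_{n_r}} .$$
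Here $R_{n_o}$ is computed from the first $n_o$ replication observations, and both densities are evaluated at the observed $R_{n_r}$ (Appendix G). No prior for the standardised effect is needed.

### 4.2 Binary outcomes

Suppose that arm $j=1,2$ has $x_j$ events among $m_j$ patients in the original study, and $y_j$ events among $n_j\ge m_j$ patients in the replication. A random subsample of binomial data is binomial, so (1) holds with
$$K(x\mid y)=\prod_{j=1}^2\binom{y_j}{x_j}\binom{n_j-y_j}{m_j-x_j}\Big/\binom{n_j}{m_j}.$$
Identity (2) then holds for every joint prior on the two event probabilities. By completeness, $U$ is unique.

### 4.3 Arbitrary test statistics

Let the original result be any statistic with countably many values, such as a rank statistic or the decision of a test. For a direct replication with $n_r\ge n_o$, let $K(x\mid y)$ be the proportion of ordered subsamples of size $n_o$ that give the result $x$. Then (1) holds in every i.i.d. model, parametric or not.

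For example, suppose the original study reports only a rejection by a test of size $\alpha_0$. Then $U$ is the proportion of rejecting subsamples divided by $\alpha_0$. In this case $B_\pi$ is the ratio of average power to size considered by Bayarri et al. (2016) and Ritmeester (2026).

## 5 Application

We apply (4) to the Social Sciences Replication Project (Camerer et al., 2018), using the summaries in Table 1 of Pawel and Held (2022). Fifteen study pairs have $c>1$ and a reported minimum Bayes factor from which $z_o$ can be recovered. Five of them have $U<1$, and neither sceptical Bayes factor exists for these. The other ten are shown below.

**Table 1.** Sceptical and prior-free sceptical Bayes factors. The values of $z_o$ and $\mathrm{BF}_U$ are approximate because the inputs are rounded.

| Original study | $z_o$ | $c$ | $d$ | $\mathrm{BF}_S$ | $\mathrm{BF}_U$ |
|---|---|---|---|---|---|
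| Derex et al. | 4.04 | 1.29 | 0.65 | 1/8.5 | 1/9.3 |
| Gneezy et al. | 3.00 | 2.31 | 0.81 | 1/6.9 | 1/9.4 |
| Morewedge et al. | 2.63 | 2.97 | 0.76 | 1/3.9 | 1/5.4 |
| Kovacs et al. | 2.22 | 4.38 | 1.38 | 1/3.2 | 1/2.9 |
| Duncan et al. | 2.84 | 7.42 | 0.57 | 1/3.1 | 1/5.1 |
| Nishi et al. | 2.84 | 2.42 | 0.57 | 1/2.5 | 1/4.5 |
| Balafoutas and Sutter | 2.36 | 3.48 | 0.52 | 1/1.6 | 1/2.8 |
| Pyc and Rawson | 2.27 | 9.18 | 0.38 | 1/1.2 | 1/2.1 |
| Rand et al. | 2.62 | 6.27 | 0.18 | none | 1/1.5 |
| Ackerman et al. | 1.99 | 11.69 | 0.23 | none | 1/1.4 |

Although $\mathrm{BF}_U$ answers every sceptic, it indicates more evidence than $\mathrm{BF}_S$ in nine of these ten pairs. This is possible because the advocates differ. Against a zero-mean normal sceptic, our advocate inherits the sceptic's shrinkage towards zero, and so is better placed to predict a smaller replication estimate. The exception is the only pair with $d>1$.

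## 6 Discussion

A reverse-Bayes assessment of replication success does not need a family of priors, provided the replication contains the original study. The two Bayes factors then have a fixed product. A sceptic who chooses a prior to weaken the original evidence strengthens the replication evidence against that prior by the same factor. This product also yields the uniformly most powerful criterion valid for all sceptics.

The method has limitations. The optimal procedure is randomised and open-ended. Stopping it at a fixed sample size, or dropping the randomisation, preserves all error bounds but can lose power, and we do not claim optimality among tests of a given fixed size. With continuous data, $U$ is highly variable when $c$ is only slightly above one, and the discounted version may then be preferable. The method also penalises replication estimates that are much larger than the original one, so it assesses whether the original result recurred and not only its sign.

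Finally, for the normal model with $c\le1$, Theorem 2 shows that every nontrivial exact Bayes factor must depend on the shape of the sceptical prior. This is a reason to plan replication studies that are larger than the studies they replicate.

## References

Bayarri, M. J., Benjamin, D. J., Berger, J. O. and Sellke, T. M. (2016). Rejection odds and rejection ratios. *J. Math. Psychol.* 72, 90–103.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 265–272.

Camerer, C. F. et al. (2018). Evaluating the replicability of social science experiments in Nature and Science between 2010 and 2015. *Nat. Hum. Behav.* 2, 637–644.

Consonni, G. and Egidi, L. (2024). Assessing replication success via skeptical mixture priors. arXiv:2401.00257.

Edwards, W., Lindman, H. and Savage, L. J. (1963). Bayesian statistical inference for psychological research. *Psychol. Rev.* 70, 193–242.

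Good, I. J. (1950). *Probability and the Weighing of Evidence.* Griffin.

Held, L. (2020). A new standard for the analysis and design of replication studies. *J. R. Stat. Soc. A* 183, 431–448.

Hinkley, D. (1979). Predictive likelihood. *Ann. Statist.* 7, 718–728.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 213–219.

Kolmogorov, A. N. (1950). Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.* 14, 303–326.

Larsson, M., Ramdas, A. and Ruf, J. (2025). Testing hypotheses generated by constraints. arXiv:2504.02974.

Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Struct. Algorithms* 38, 441–452.

Matthews, R. A. J. (2001). Why should clinicians care about Bayesian methods? *J. Stat. Plan. Inference* 94, 43–58.

Micheloud, C., Balabdaoui, F. and Held, L. (2023). Assessing replicability with the sceptical p-value: Type-I error control and sample size planning. *Stat. Neerl.* 77, 573–591.

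Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 93–115.

Pawel, S. and Held, L. (2022). The sceptical Bayes factor for the assessment of replication success. *J. R. Stat. Soc. B* 84, 879–911. arXiv:2009.01520.

Ram, A. and Ramdas, A. (2026). Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218.

Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.

Ritmeester, T. (2026). No prior over nuisance parameters is required for credible intervals and Bayes factors. arXiv:2601.17621.

Verhagen, J. and Wagenmakers, E.-J. (2014). Bayesian tests to quantify the result of a replication attempt. *J. Exp. Psychol. Gen.* 143, 1457–1475.

## Appendix A: Existence of the prior-free Bayes factor

**Proof of Theorem 1(a).** Condition (1) gives $\mathrm E_\theta U=\ell(\theta)$. By Tonelli's theorem $\int U\,\mathrm dM_\pi=B_\pi$, so $A_\pi$ is a probability distribution. Then $\mathrm{BF}_{\pi:A}=B_\pi/U$, which is (2).

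**Proof of Theorem 1(b).** Identity (2) says that $\mathrm dA_\pi/\mathrm dM_\pi=U/B_\pi$, so $\int U\,\mathrm dM_\pi=B_\pi$. Point masses give $\mathrm E_\theta U=\ell(\theta)$ whenever $\ell(\theta)>0$. If $\ell(\theta)=0$, the same equation follows by taking an equal mixture of $\theta$ and a point where $\ell>0$.

Hence $\int U(x,Y)p_0(x)\,\nu(\mathrm dx)$ has mean one under every $\theta$. By completeness it equals one almost surely. After modification on a null set of $y$, the function $K=Up_0$ is a density in $x$ and satisfies (1). Uniqueness follows from completeness and $\mathrm E_\theta U=\ell(\theta)$.

**Proof of Theorem 1(c).** The natural statistic $u$ of one observation has density $\exp\{\theta^\top u-\psi(\theta)\}$ relative to its null distribution. Regularity means that the natural parameter space $\Theta$ is open, and we take the family to be minimal, so that $\psi$ is strictly convex. We have $\ell(\theta)=\exp\{\theta^\top x-n_o\psi(\theta)\}$.

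The function $\psi$ is not bounded above by an affine function. If $\Theta$ is the whole space, a convex function with such a bound would be affine. Otherwise $\psi$ tends to infinity at the boundary of $\Theta$, by Fatou's lemma. In particular, $\inf\ell=0$.

**Lemma A.** *Let $W\ge0$ be a function of $n<n_o$ observations with $\mathrm E_\theta W\le C\ell(\theta)$ for all $\theta$. Then $W=0$ almost surely.*

*Proof.* We may assume $W\le1$. Suppose $\mathrm E_0W>0$, and put $b=\mathrm E_0(WT_n)/\mathrm E_0W$, where $T_n$ is the sum of the natural statistics. Jensen's inequality gives
$$C\exp\{\theta^\top x-n_o\psi(\theta)\}\ge\mathrm E_0\big[W e^{\theta^\top T_n-n\psi(\theta)}\big]\ge(\mathrm E_0W)\exp\{\theta^\top b-n\psi(\theta)\}.$$
So $(n_o-n)\psi$ is bounded above by an affine function, a contradiction. ∎

The lemma excludes $n_r<n_o$. If $n_r=n_o$, the equation $\mathrm E_\theta U=\ell(\theta)$ says that the measure with density $U\lambda_{n_o}$ has Laplace transform $e^{\theta^\top x}$. It is then the point mass at $x$, which is impossible in the continuous case.

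In the remaining cases, take $\lambda_{n_r}=\lambda_{n_o}*\lambda_{n_r-n_o}$, where $\lambda_0$ is the unit mass at zero in the discrete case. We first check that $\lambda_{n_r}(y)>0$ for almost every $y$ with $\lambda_{n_r-n_o}(y-x)>0$. In the discrete case this follows from $\lambda_{n_o}(x)>0$. In the continuous case, almost every $x$ is a Lebesgue density point of $\{\lambda_{n_o}>0\}$. The convolution is then positive whenever $y-x$ is a density point of $\{\lambda_{n_r-n_o}>0\}$.

For $U$ in (3), it follows that
$$\mathrm E_\theta U=\int\lambda_{n_r-n_o}(y-x)\,e^{\theta^\top y-n_r\psi(\theta)}\,\mathrm dy=e^{\theta^\top x-n_o\psi(\theta)}=\ell(\theta),$$
with a sum in the discrete case. The convolution formula shows that $K=U\lambda_{n_o}(x)$ integrates to one in $x$. ∎

## Appendix B: Uniqueness of the advocate

We prove Theorem 2. Take any $\theta_1,\theta_2$ with $\ell(\theta_1)<t<\ell(\theta_2)$. Such points exist because $\inf\ell=0$ and $t<L$. One mixture of these two points has $B_\pi=t$, and $F$ has mean one under it. So both means are finite, and
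$$\frac{\mathrm E_{\theta_1}F-1}{\ell(\theta_1)-t}=\frac{\mathrm E_{\theta_2}F-1}{\ell(\theta_2)-t}.$$
The two points can be varied separately, so this ratio is a constant, which we call $w/t$. If $\ell(\theta)=t$, the point mass at $\theta$ gives $\mathrm E_\theta F=1$. This proves (5). Since $F\ge0$ and $\inf\ell=0$, we have $w\le1$.

If $U$ exists, then $1-w+wU/t$ has the same mean as $F$ under every $\theta$. Completeness shows that they are equal.

For the normal model, rescale and shift so that $\sigma_o=1$ and $\ell(\theta)=Le^{-\theta^2/2}$. Let $\varphi_c$ be the $\mathrm N(0,1/c)$ density. Then
$$\mathrm E_\theta F=e^{-c\theta^2/2}\int F(y)\varphi_c(y)e^{c\theta y}\,\mathrm dy$$
is finite for all real $\theta$, so it extends to an entire function. Equation (5) therefore holds at $\theta=\mathrm iu$ for real $u$:
$$e^{cu^2/2}\int F(y)\varphi_c(y)e^{\mathrm icuy}\,\mathrm dy=1-w+\frac{wL}t\,e^{u^2/2}.$$
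By the Riemann–Lebesgue lemma, the left side is $o(e^{cu^2/2})$ as $u\to\infty$. For $c\le1$ this forces $w=0$, and completeness gives $F=1$. ∎

## Appendix C: The uniformly most powerful procedure

**Proof of Theorem 3(a).** Let $\ell(\theta)<1/\gamma<\ell(\theta_1)$. Choose $p\in(0,1)$ with $p\ell(\theta_1)+(1-p)\ell(\theta)=1/\gamma$. The corresponding two-point prior is a sceptic, so
$$p\beta(\theta_1)+(1-p)\beta(\theta)\le\alpha=\alpha\gamma\{p\ell(\theta_1)+(1-p)\ell(\theta)\}. \tag{8}$$
As $\ell(\theta)\to0$, we have $p\to1/\{\gamma\ell(\theta_1)\}$. Hence $\beta(\theta_1)\le\alpha\gamma\ell(\theta_1)$.

If equality holds at $\theta_1$, then (8) gives $\beta(\theta)\le\alpha\gamma\ell(\theta)$ whenever $\ell(\theta)<1/\gamma$. When $\ell(\theta)=1/\gamma$, the same bound is (6) for the point mass at $\theta$. ∎

For part (b), let $\mathcal W$ be the set of power functions of randomised tests that use a fixed finite number of observations. It contains the constants in $[0,1]$ and is closed under $f\mapsto1-f$. It is also closed under products, since tests can be run on disjoint blocks of observations. In particular, if $f\in\mathcal W$, then
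$$f^{[N]}:=1-(1-f)^N\in\mathcal W,\qquad f^{[N]}\le\min\{1,Nf\}.$$

**Lemma C.** *In any model, the pointwise supremum $g$ of countably many members of $\mathcal W$ is the power of a procedure.*

*Proof.* List all functions $(1-1/i)f$, with $i\ge2$ and $f$ in the given family, as $f_1,f_2,\ldots$. Then $\limsup_jf_j=g$ pointwise, and each $f_j$ is at most $(1-\varepsilon)g$ for some $\varepsilon>0$ depending on $j$.

Put $G_0=0$. We construct $b_j\in\mathcal W$ such that $G_j=G_{j-1}+(1-G_{j-1})b_j$ satisfies
$$f_j-2/j\le G_j\le(1-\varepsilon_j)g\quad\text{for some }\varepsilon_j>0. \tag{9}$$
Each $G_j$ lies in $\mathcal W$, because $1-G_j=(1-G_{j-1})(1-b_j)$.

Write $G=G_{j-1}$ and $f=f_j$, and choose $\varepsilon\in(0,1)$ with $\max(G,f)\le(1-\varepsilon)g$. The function
$$h(u,v)=\frac{(v-u)_+}{\max(1-u,\varepsilon)}$$
is continuous from $[0,1]^2$ to $[0,1]$. Since $1-G\ge\varepsilon$, we have $(1-G)h(G,f)=(f-G)_+$.

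Run the tests with powers $G$ and $f$ independently $N$ times each. Declare success with probability $h$ evaluated at the two success frequencies. The power $H\in\mathcal W$ of this test is a Bernstein polynomial of $h$, evaluated at $(G,f)$. For large $N$, therefore, $|H-h(G,f)|\le\varepsilon/(2j)$ on all of $\Theta$.

Set $b_j=Hf^{[j]}$. Using $f^{[j]}\le\min\{1,jf\}$, we get
$$G_j\le G+(f-G)_++\frac\varepsilon{2j}\,jf\le(1-\varepsilon/2)g.$$
Using $f(1-f)^j\le1/j$, we get
$$G_j\ge G+(f-G)_+-f(1-f)^j-\frac\varepsilon{2j}\ge f-\frac2j.$$
This proves (9), and hence $G_j\uparrow g$.

Finally, run tests with powers $b_1,b_2,\ldots$ on successive blocks, and stop at the first success. The power of this procedure is $1-\prod_j(1-b_j)=\lim_jG_j=g$. ∎

**Proof of Theorem 3(b).** We first note a consequence of (R3). For every neighbourhood $V$ of a point $\theta_1$ and every $\delta>0$, there is $v\in\mathcal W$ with
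$$v(\theta_1)>1-\delta,\qquad v\le\delta\text{ outside }V. \tag{10}$$
Indeed, the weak topology is metrisable, so some weak neighbourhood of $P_{\theta_1}$ contains no $P_\theta$ with $\theta\notin V$. There are thus finitely many bounded continuous functions and an $\varepsilon>0$ such that, for each $\theta\notin V$, one of their means differs from its value under $\theta_1$ by at least $\varepsilon$. Declare success if all their sample means are within $\varepsilon/2$ of the values under $\theta_1$. For a large sample, Chebyshev's inequality gives (10).

*3 implies 1.* For every sceptic, $\int\beta^*\,\mathrm d\pi\le\alpha\gamma B_\pi\le\alpha$. A procedure with power $\beta^*$ is therefore sceptic-proof, and it is UMP by part (a).

*2 implies 3.* A small multiple of $\Pr_\theta(E)$ gives $w\in\mathcal W$ with $0<w\le\beta^*$. Fix $\theta_1\in\Theta$ and $\delta\in(0,1)$. Put $q=(1-\delta)\beta^*(\theta_1)$ and $V=\{\beta^*>q\}$.

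Choose $N$ with $w^{[N]}(\theta_1)>1-\delta$. By (10), choose $v\in\mathcal W$ with $v(\theta_1)>1-\delta$ and $v\le1/N$ outside $V$. Then $f=q\,v\,w^{[N]}$ belongs to $\mathcal W$. It is at most $q$ on $V$ and at most $w$ outside $V$, so $f\le\beta^*$ everywhere. Also $f(\theta_1)\ge(1-\delta)^3\beta^*(\theta_1)$.

Hence $\beta^*$ is the pointwise supremum of $\{f\in\mathcal W:f\le\beta^*\}$. These functions are continuous by (R2). For each rational $q$, the open sets $\{f>q\}$ cover $\{\beta^*>q\}$, and separability gives a countable subcover. So $\beta^*$ is the supremum of a countable subfamily, and Lemma C applies.

*1 implies 2.* By (R1), there is a $\theta_1$ with $1/\gamma<\ell(\theta_1)\le1/(\alpha\gamma)$. Define $q$ and $V$ as above. Choose $v\in\mathcal W$ with $v(\theta_1)>1-\delta$ and $v\le\delta\alpha$ outside $V$. The power function $(1-\delta)qv$ is at most $(1-\delta)\beta^*+\delta\alpha$ everywhere, so it satisfies (6). Its value at $\theta_1$ is at least $(1-\delta)^3\beta^*(\theta_1)$.

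Letting $\delta\to0$ shows that a UMP procedure has $\beta(\theta_1)=\alpha\gamma\ell(\theta_1)$. By part (a), $\beta\le\alpha\gamma\ell$ everywhere.

Let $\phi_n$ be its conditional probability of success by time $n$, given $Y_1,\ldots,Y_n$. For some $n$ and $\varepsilon>0$, the event $E=\{\phi_n>\varepsilon\}$ has positive probability under $\theta_1$, and hence under every $\theta$ by (R2). Markov's inequality gives $\Pr_\theta(E)\le\alpha\gamma\ell(\theta)/\varepsilon$. ∎

## Appendix D: Power of the explicit procedure

We prove Theorem 4. The $\sigma$-fields $\mathcal G_n=\sigma(T_n,Y_{n+1},Y_{n+2},\ldots)$ are decreasing. For a function of the first $n$ observations, conditioning on $\mathcal G_n$ is the same as conditioning on $T_n$. Thus $U_n$ is a reverse martingale with mean $\ell(\theta)$. The intersection of the $\mathcal G_n$ is trivial by the Hewitt–Savage law, so $U_n\to\ell(\theta)$ almost surely.

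The map $u\mapsto\min\{1,\alpha\gamma u\}$ is concave. Jensen's inequality gives $\bar a_n\le a_n\le1$, so the stated probabilities lie in $[0,1]$. They equal one whenever $U_n\ge1/(\alpha\gamma)$.

Let $\tau$ be the time of success. We show by induction that $\Pr_\theta(\tau>n\mid\mathcal G_n)=1-a_n$. This is clear for $n=n_1$. If it holds for $n-1$, then $\Pr_\theta(\tau>n-1\mid\mathcal G_n)=1-\bar a_n$. The decision at time $n$ uses only $T_n$ and fresh randomisation, so
$$\Pr\nolimits_\theta(\tau>n\mid\mathcal G_n)=(1-\bar a_n)\left(1-\frac{a_n-\bar a_n}{1-\bar a_n}\right)=1-a_n.$$
This proves (7). By bounded convergence, $\Pr_\theta(\tau<\infty)=\lim_n\mathrm E_\theta a_n=\beta^*(\theta)$. This calculation holds for every $x$, whether or not $\Theta_1$ is empty.

For every sceptic, $\int\beta^*\,\mathrm d\pi\le\alpha\gamma B_\pi\le\alpha$. The procedure is thus sceptic-proof, and it is UMP by Theorem 3(a). ∎

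## Appendix E: Replication sample size

We prove Theorem 5. In both parts, Theorem 4 shows that a UMP procedure has power $\beta^*$ on $\Theta_1$. By continuity, $\ell$ takes a value in $(1/\gamma,1/(\alpha\gamma)]$. Theorem 3(a) then gives $\beta\le\alpha\gamma\ell$ everywhere. Part (a) follows from Lemma A, applied to the conditional probability of success by time $n<n_o$.

For part (b), rescale, shift and reflect so that $\sigma_o=1$, the original estimate is at zero, and the true parameter is $\eta\rho$. Then $\alpha\gamma\ell(\theta)=\exp\{(\rho^2-\theta^2)/2\}$. By (4), $U\ge1/(\alpha\gamma)$ holds whenever
$$\hat\theta_r^2\le(1-1/c)\rho^2.$$
Since $\hat\theta_r/\rho\to\eta$ in probability, this event has probability tending to one if $\eta^2<1-1/c$. This is the first claim.

For the second claim, consider $\theta'=\rho/\eta$. At this point every UMP procedure has power at most
$$p=\exp\left\{-\frac{\rho^2(1-\eta^2)}{2\eta^2}\right\}.$$
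By the Neyman–Pearson lemma, its probability of success within $n_r$ observations under $\eta\rho$ is at most
$$\Phi\left\{\Phi^{-1}(p)+\sqrt c\,(\theta'-\eta\rho)\right\},$$
where $\Phi$ is the standard normal distribution function. As $\Phi^{-1}(p)\sim-\sqrt{2\log(1/p)}$, the argument equals
$$\frac{\rho\sqrt{1-\eta^2}}\eta\left\{\sqrt{c(1-\eta^2)}-1+o(1)\right\}.$$
This tends to $-\infty$ if $c(1-\eta^2)<1$. ∎

## Appendix F: Mixture sceptics

We prove Proposition 6. Take $\sigma_o=1$ and write $z=z_o$. Let $\pi_1=\mathrm N(0,1+z^2)$, for which
$$B_{\pi_1}=\frac L{\sqrt{z^2+2}}\exp\left\{-\frac{z^2}{2(z^2+2)}\right\}.$$
Completing the square shows that the density of $\mathrm N(z,1)$ is at most $D=\sqrt{e(1+z^2)}$ times the density of $\pi_1$. With $u=1/(z^2+2)\le1/2$, we obtain
$$DB_{\pi_1}=L\sqrt{1-u}\;e^u\le Le^{u/2}\le Le^{1/4}<1.3L.$$

By assumption $B_{\pi_1}\ge1/\gamma$. Hence $\varepsilon=(1/\gamma-1)/(B_{\pi_1}-1)$ lies in $(0,1]$, and $(1-\varepsilon)\delta_0+\varepsilon\pi_1$ is a sceptic. Condition (6) gives $\int\beta\,\mathrm d\pi_1\le\alpha/\varepsilon$. Predictive power is therefore at most
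$$\frac{D\alpha}\varepsilon\le\frac{\alpha\gamma DB_{\pi_1}}{1-\gamma}\le\frac{1.3\,\alpha\gamma L}{1-\gamma}.$$

For the lower bound, note that $\beta^*\ge\min\{1,\alpha\gamma L\}\,\ell/L$. The mean of $\ell/L=\exp\{-(\theta-z)^2/2\}$ under $\mathrm N(z,1)$ is $1/\sqrt2$. ∎

## Appendix G: The $t$-test

Write $m=n_o$ and $n=n_r$. By scale invariance we may take $Y_i\sim\mathrm N(\theta,1)$. Then $R_n=\sum_{i\le n}Y_i/(\sqrt n\,\|Y\|)$, where $Y=(Y_1,\ldots,Y_n)$.

Let $\mathrm E^x$ denote expectation under the null distribution conditional on $R_m=x$. This conditions only on the direction of $(Y_1,\ldots,Y_m)$. Under this law $R_n$ has a density, because it is a nonconstant analytic function of $Y_n$ given the other observations. The null density of $R_n$ is positive on $(-1,1)$, so $U$ is well defined.

Under both the null and the conditional law, $\|Y\|$ has a $\chi_n$ distribution and is independent of $Y/\|Y\|$. The conditional mean of $\exp(\theta\sum_{i\le n}Y_i-n\theta^2/2)$ given $R_n$ is therefore the same function $\Lambda_\theta(R_n)$ under both laws. This function is the likelihood ratio of $R_n$. Hence
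$$\mathrm E_\theta U=\mathrm E_0\{U\Lambda_\theta(R_n)\}=\mathrm E^x\Lambda_\theta(R_n)=\mathrm E^x\exp\Big(\theta\sum_{i\le n}Y_i-\frac{n\theta^2}2\Big).$$
Integrating out $Y_{m+1},\ldots,Y_n$ leaves $\mathrm E^x\exp(\theta\sum_{i\le m}Y_i-m\theta^2/2)$. This is the likelihood ratio of $R_m$ at $x$, namely $\ell(\theta)$.

Finally, averaging the conditional law over the null distribution of $x$ recovers the null law. So $K=Up_0$ is a density in $x$, and (1) holds. ∎
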